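# CONSTRAINT LOWER BOUNDS for STRENGTHENED SDP RELAXATIONS of the MAX-CUT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Key words:** Max-cut problem, semidefinite relaxations, second lifting, extended formulations.

### Abstract

We prove lower bounds on the number of linear equality constraints in a semidefinite programming, SDP, relaxation of the Max-Cut problem on $n$ nodes. They apply to every relaxation in standard form whose feasible set is independent of the edge weights.

With a matrix variable of order $r$, improving the basic SDP bound by a fixed amount on every triangle takes $\Theta(n^3/\log r)$ constraints, for $n^6\le r\le 2^{cn}$ and a constant $c>0$. The lower bound also holds for smaller $r$. Thus $O(n^2)$ constraints, the number used in the second lifting of Anjos and Wolkowicz, suffice only if the order is exponential.

We then consider the version of their lifting with $O(n^3)$ constraints. On almost all placements of any fixed weighted graph among the $n$ nodes, no relaxation of polynomial order with $o(n^4/\log^4n)$ constraints improves on it by a fixed amount. The exponent 4 is best possible when weights of both signs are allowed.

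## 1 Introduction

The basic SDP relaxation of the Max-Cut problem, MC, has only $n$ constraints, see e.g. [7]. The usual way to tighten it is to add the triangle inequalities, of which there are $\Theta(n^3)$. Anjos and Wolkowicz [2] proposed to enlarge the matrix variable instead. Their second lifting, MCPSDP3, has only $O(n^2)$ constraints, and it gave a better bound on all of their test problems. In [3] they split its aggregated constraints and obtained a relaxation, SDP3, that has $\Theta(n^3)$ constraints and implies the triangle inequalities.

In this paper we ask how much a better choice of lifting and constraints could achieve. The test instances are weighted graphs of fixed size placed among the $n$ nodes, with the remaining nodes isolated. For relaxations of polynomial order whose feasible set does not depend on the weights, we find two thresholds.

| Bound to be improved by a fixed amount | Impossible on almost all placements with | Possible on all placements of some graph with |
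|---|---|---|
| basic SDP, on triangles | $o(n^3/\log n)$ constraints | $O(n^3/\log n)$ constraints |
| basic SDP, on any fixed graph | $o(n^3/\log^3 n)$ constraints | $O(n^3/\log n)$ constraints |
| SDP3, on any fixed graph with real weights | $o(n^4/\log^4 n)$ constraints | $O(n^4)$ constraints |

On these instances SDP3 is therefore optimal even among relaxations with almost $n$ times as many constraints. More generally, for each $k\ge2$ we identify a relaxation with $O(n^k)$ constraints that is optimal in this sense among those with $o((n/\log n)^{k+1})$ constraints.

The closest earlier work is that of Lee, Raghavendra and Steurer [11], which builds on [4] and was recently strengthened by Kothari and Lin [9]. These papers bound the *size* of a formulation, which for an SDP is the order of its matrix. Size does not distinguish the relaxations of interest here: MCPSDP3, SDP3 and the degree-four Lasserre relaxation can all be written with matrices of order $\binom n2+1$, see e.g. [10]. We are not aware of earlier lower bounds of the present kind on the number of constraints.

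Our approach uses Lagrangian duality. If a relaxation has few constraints, then all of its dual slack matrices lie in one subspace of small dimension. We show that certificates for improved bounds on many different node sets cannot fit in such a subspace.

The rest of this section fixes the notation and the model. Section 2 constructs the certificates. Section 3 proves the tradeoff for triangles, see Theorem 3.1 and Corollary 3.1. The optimality result is Theorem 4.1, and Section 5 shows that the exponent 4 cannot be raised.

### 1.1 Background

#### 1.1.1 Notation and Preliminaries

We write $\mathcal S^r$ for the symmetric matrices of order $r$, with $\langle A,B\rangle=\operatorname{trace}AB$, and $\mathcal S^r_+$ for the positive semidefinite cone. The Frobenius norm is $\|\cdot\|_F$. We put $[n]=\{1,\dots,n\}$.

The symbol $\mathbb E$ without a subscript denotes the average over $x\in\{\pm1\}^n$. Every matrix-valued function on this cube has an expansion $R(x)=\sum_{T\subseteq[n]}R_Tx^{(T)}$, where $x^{(T)}=\prod_{i\in T}x_i$. Its **degree** is the largest $|T|$ with $R_T\ne0$. Parseval's identity reads $\mathbb E\|R\|_F^2=\sum_T\|R_T\|_F^2$.

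Applying Cauchy–Schwarz to the singular values of a square matrix $\Lambda$ gives the standard rank bound, see e.g. [1],
$$(\operatorname{trace}\Lambda)^2\le\operatorname{rank}(\Lambda)\,\|\Lambda\|_F^2. \tag{1.1}$$

#### 1.1.2 Max-Cut and its Relaxations

We identify a symmetric matrix $X$ with unit diagonal with its $\binom n2$ off-diagonal entries. For real edge weights $w$, let
$$\operatorname{cut}_w(X)=\tfrac12\sum_{i<j}w_{ij}(1-X_{ij}),\qquad \|w\|_1=\sum_{i<j}|w_{ij}|.$$
Then MC is the problem of maximizing $\operatorname{cut}_w(xx^T)$ over $x\in\{\pm1\}^n$.

**Definition 1.1** An **$(r,m)$-relaxation** on $n$ nodes is a set
$$K=\{\mathcal X(Y):\ Y\succeq0,\ \langle C_a,Y\rangle=c_a,\ a=1,\dots,m\}$$
that contains $xx^T$ for every $x\in\{\pm1\}^n$. Here $Y$ has order at most $r$ and $\mathcal X$ is an affine map into $\mathbb R^{\binom n2}$. We write
$$\nu_K(w)=\sup_{X\in K}\operatorname{cut}_w(X),\qquad N=m+\binom n2 .$$

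The number $m$ counts equations in standard primal form, as in [2]. A linear inequality costs one equation and one diagonal slack entry. Nonnegative variables and further semidefinite blocks increase only $r$. We assume no symmetry and no bound on the coefficients.

The basic relaxation, MCSDP, has feasible set $\mathcal E_n=\{X\succeq0:X_{ii}=1\ \forall i\}$. The relaxation SDP3 uses a matrix $Y$ indexed by $\emptyset$ and the unordered pairs $ij$:
$$\text{SDP3}\qquad Y\succeq0,\quad \operatorname{diag}(Y)=(1,\dots,1),\quad Y_{il,jl}=Y_{\emptyset,ij}\quad(i,j,l\text{ distinct}). \tag{1.2}$$
We set $X_{ij}=Y_{\emptyset,ij}$ and denote the resulting set of matrices $X$ by $\mathcal F_n$. The projected form of MCPSDP3 keeps, for each pair $ij$, only the sum over $l$ of the last equations. It has $2\binom n2+1$ constraints.

## 2 Lagrangian Certificates

The following lemma is the usual factorization of a slack matrix, see [6, 8]. The number of constraints enters through part 2.

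**Lemma 2.1** *Let $K$ be an $(r,m)$-relaxation. Let $w_\alpha$, $\alpha\in\mathcal T$, be a finite nonempty family of nonzero weight vectors with $\nu_K(w_\alpha)<\infty$. Then there are positive semidefinite matrices $A(x)$, $x\in\{\pm1\}^n$, and $B_\alpha$, $\alpha\in\mathcal T$, of a common order at most $r$, such that:*

1. $\langle A(x),B_\alpha\rangle=\nu_K(w_\alpha)-\operatorname{cut}_{w_\alpha}(xx^T)$;
2. $\dim\operatorname{span}\{B_\alpha:\alpha\in\mathcal T\}\le N$;
3. $\frac1{|\mathcal T|}\sum_\alpha B_\alpha=I$.

**Proof.** The range of a feasible $Y$ of maximum rank contains the range of every feasible matrix. After restricting to this range, Slater's condition holds and $m$ has not increased.

Write $\operatorname{cut}_{w_\alpha}(\mathcal X(Y))=d_\alpha+\langle Q_\alpha,Y\rangle$. The matrix $Q_\alpha$ depends linearly on $w_\alpha$, so these matrices span a space of dimension at most $\binom n2$. By strong duality there are multipliers $\lambda_{\alpha a}$ with
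$$B_\alpha:=\sum_a\lambda_{\alpha a}C_a-Q_\alpha\succeq0,\qquad d_\alpha+\sum_a\lambda_{\alpha a}c_a=\nu_K(w_\alpha).$$
Let $A(x)$ be a feasible matrix with $\mathcal X(A(x))=xx^T$. Parts 1 and 2 follow.

Finally, let $\bar B$ be the average of the $B_\alpha$. Its range contains the range of each $B_\alpha$. On this range, replace $B_\alpha$ by $\bar B^{-1/2}B_\alpha\bar B^{-1/2}$ and $A(x)$ by $\bar B^{1/2}A(x)\bar B^{1/2}$. This gives part 3 and preserves the other two. ∎

Note that $\operatorname{trace}A(x)$ is the average over $\alpha$ of the slacks in part 1.

## 3 Triangles - First Threshold

For a triple $S\subseteq[n]$, let $\Delta_S$ give weight one to the three edges in $S$ and weight zero to all other edges. Its maximum cut is $2$ and its MCSDP bound is $9/4$.

### 3.1 The Lower Bound

We reveal the coordinates of $x$ one at a time. For $A:\{\pm1\}^n\to\mathcal S^r_+$, let $A_s$ be the conditional expectation of $A$ given $x_1,\dots,x_s$. Let $A_s^\pm$ be its values at $x_s=\pm1$, and put
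$$D_s=(A_s^+)^{1/2}-(A_s^-)^{1/2}.$$
Thus $D_s$ is a function of $x_1,\dots,x_{s-1}$. The next lemma is a form of the entropy argument for quantum random access codes, see e.g. [12].

**Lemma 3.1** *If $\operatorname{trace}A(x)\le\tau$ for all $x$, then*
$$\sum_{s=1}^n\mathbb E\|D_s\|_F^2\le4\tau\ln(r+1).$$

**Proof.** By scaling, assume $\tau=1$. Let $\phi(t)=t\ln t$, with $\phi(0)=0$. For $u\ge0$ and $t>0$,
$$\phi(u)-\phi(t)-\phi'(t)(u-t)=u\ln(u/t)-u+t\ge(\sqrt u-\sqrt t)^2 .$$
For $u>0$ this follows from $\ln\sqrt{t/u}\le\sqrt{t/u}-1$, and for $u=0$ it is an equality.

Let $P\succeq0$ and $G\succ0$. Apply this inequality to each pair consisting of an eigenvalue of $P$ and an eigenvalue of $G$. Weight it by the squared inner product of the corresponding unit eigenvectors, and sum. We obtain
$$\operatorname{trace}\phi(P)-\operatorname{trace}\phi(G)-\langle\phi'(G),P-G\rangle\ge\|P^{1/2}-G^{1/2}\|_F^2 .$$
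Take $G=A_{s-1}=\frac12(A_s^++A_s^-)$, working on its range, and average over $P=A_s^\pm$. The linear terms cancel, and the average of the right-hand sides is at least $\frac14\|D_s\|_F^2$. Summing over $s$ gives
$$\tfrac14\sum_s\mathbb E\|D_s\|_F^2\le\mathbb E\operatorname{trace}\phi(A)-\operatorname{trace}\phi(A_0).$$
The first term on the right is nonpositive. The eigenvalues of $A_0$, together with $1-\operatorname{trace}A_0$, form a probability vector of length $r+1$. Hence $-\operatorname{trace}\phi(A_0)\le\ln(r+1)$. ∎

We can now bound the number of triangles on which a relaxation improves MCSDP.

**Theorem 3.1** *Let $K$ be an $(r,m)$-relaxation and let $\epsilon>0$. The number of triples $S$ with $\nu_K(\Delta_S)\le\frac94-\epsilon$ is at most*
$$\frac{12}{\epsilon^2}\left(m+\binom n2\right)\ln(r+1).$$

**Proof.** Let $\mathcal T$ be the set of these triples, which we may assume is nonempty. Apply Lemma 2.1 to the weights $\Delta_S$, $S\in\mathcal T$. Put
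$$a_S=\sqrt{\nu_K(\Delta_S)},\qquad b_S=\sqrt{\nu_K(\Delta_S)-2}.$$
Then $\langle A(x),B_S\rangle$ equals $a_S^2$ if $x$ is constant on $S$, and $b_S^2$ otherwise. In particular, $\operatorname{trace}A(x)\le9/4$.

Define random vectors $u_s,g_s\in\mathbb R^{\mathcal T}$, $s\in[n]$, by
$$u_s(S)=\|B_S^{1/2}D_s\|_F^2=\langle B_S,D_s^2\rangle,\qquad
g_s(S)=\begin{cases}x_ix_j&\text{if }S=\{i,j,s\},\ i<j<s,\\0&\text{otherwise.}\end{cases}$$
We estimate $\sum_s\mathbb E\,g_s^Tu_s$ in two ways.

For the lower estimate, let $S=\{i,j,s\}\in\mathcal T$ with $i<j<s$. The conditioning in $A_s^\pm$ fixes all three coordinates in $S$. If $x_i=x_j$, then the two matrices $B_S^{1/2}(A_s^\pm)^{1/2}$ have Frobenius norms $a_S$ and $b_S$, so $u_s(S)\ge(a_S-b_S)^2$. If $x_i\ne x_j$, then both have norm $b_S$, so $u_s(S)\le4b_S^2$. Therefore
$$\mathbb E\,g_s(S)u_s(S)\ge\frac{(a_S-b_S)^2-4b_S^2}2=\frac{a_S^2-9b_S^2}{2}\cdot\frac{a_S+b_S}{a_S+3b_S}.$$
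We have $a_S^2-9b_S^2=18-8\nu_K(\Delta_S)\ge8\epsilon$. This also shows that $a_S>3b_S$, so the last fraction is at least $2/3$. Hence
$$\sum_s\mathbb E\,g_s^Tu_s\ge\tfrac83\,\epsilon\,|\mathcal T|. \tag{3.1}$$

For the upper estimate, observe that every $u_s$ lies in the fixed subspace
$$\mathcal L=\{(\langle B_S,W\rangle)_{S\in\mathcal T}:W\text{ symmetric}\},$$
which has dimension at most $N$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. The functions $x_ix_j$ are orthonormal and each triple has one largest element, so $\sum_s\mathbb E\,g_sg_s^T=I$. It follows that
$$\sum_s\mathbb E\|\Pi g_s\|^2=\operatorname{trace}\Pi\le N. \tag{3.2}$$

For all $s$ and $S$ we have $\langle B_S,A_s^\pm\rangle\le9/4$, and so $0\le u_s(S)\le9$. Also $\sum_Su_s(S)=|\mathcal T|\,\|D_s\|_F^2$. Lemma 3.1 now gives
$$\sum_s\mathbb E\|u_s\|^2\le9|\mathcal T|\sum_s\mathbb E\|D_s\|_F^2\le81|\mathcal T|\ln(r+1). \tag{3.3}$$
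Since $g_s^Tu_s=(\Pi g_s)^Tu_s$, Cauchy–Schwarz and (3.1)–(3.3) yield
$$\tfrac83\,\epsilon\,|\mathcal T|\le9\sqrt{N|\mathcal T|\ln(r+1)}.$$
The result follows because $(27/8)^2<12$. ∎

In particular, a relaxation with $O(n^2)$ constraints that gains a fixed amount on a fixed positive fraction of the triangles has order $2^{\Omega(n)}$.

### 3.2 A Matching Relaxation

The logarithm in Theorem 3.1 is necessary, even for linear programs.

**Lemma 3.2** *For each integer $1\le\ell\le n/3$, there is an $(r,m)$-relaxation with $r\le n^38^\ell$ and $m\le2n^3/\ell$ that satisfies all the triangle inequalities.*

**Proof.** Partition $[n]$ into $q=\lceil n/\ell\rceil\le4n/(3\ell)$ groups of size at most $\ell$. For each union $W$ of three groups, introduce nonnegative variables $p_W(z)$, $z\in\{\pm1\}^W$, with sum one.

For each pair $ij$, choose one $W$ containing it and define $X_{ij}=\sum_zp_W(z)z_iz_j$. Require every other $W$ containing $i$ and $j$ to give the same value.

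Point masses show that every cut is feasible. Every triple lies in some $W$, so its triangle inequalities hold. There are at most $\binom q38^\ell$ variables, which we place on the diagonal of $Y$. The number of equations is at most
$$\binom q3\left(1+\binom{3\ell}2\right)\le\frac{q^3}6\cdot\frac{9\ell^2}2\le\frac{2n^3}\ell .$$
∎

**Corollary 3.1** *Fix $0<\epsilon\le1/4$. There is $c>0$ such that, for $n^6\le r\le2^{cn}$, the least $m$ for which some $(r,m)$-relaxation has $\nu_K(\Delta_S)\le\frac94-\epsilon$ for every triple $S$ is $\Theta(n^3/\log r)$. The lower bound holds for all $2\le r\le2^{cn}$.*

**Proof.** Theorem 3.1 gives
$$m\ge\frac{\epsilon^2\binom n3}{12\ln(r+1)}-\binom n2 .$$
For small $c$, the first term is at least twice the second. For the upper bound, use Lemma 3.2 with $\ell=\lfloor\frac16\log_2r\rfloor$. ∎

## 4 Optimality of SDP3 - Second Threshold

### 4.1 Partial Moment Matrices

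We first describe the relaxations that turn out to be optimal. Fix $k\ge2$. Consider numbers $y_T$ and a matrix $Y$, both indexed by the subsets of $[n]$ of size at most $k$, such that
$$Y\succeq0,\qquad y_\emptyset=1,\qquad Y_{U,V}=y_{U\triangle V}\quad\text{whenever }|U\cup V|\le k. \tag{4.1}$$
Here $\triangle$ denotes symmetric difference. No equation is imposed on the other entries of $Y$.

Let $\mathcal P_k(n)$ be the set of matrices $X$ given by $X_{ij}=y_{ij}$. Since $y_T=Y_{\emptyset,T}$, this is a relaxation of order $O(n^k)$ with $O(n^k)$ constraints. The matrix $Y$ has unit diagonal, so all its entries lie in $[-1,1]$.

**Lemma 4.1** $\mathcal P_2(n)=\mathcal E_n$ *and* $\mathcal P_3(n)=\mathcal F_n$.

**Proof.** Both inclusions $\subseteq$ follow by taking principal submatrices. For the reverse inclusions we construct $Y$ as a Gram matrix. We put the vectors for sets of odd size and of even size in orthogonal spaces, and set $y_T=0$ for odd $|T|$.

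Let $X\in\mathcal E_n$. For the singletons, take vectors $v_i$ with Gram matrix $X$. For the even sets, take any unit vectors $u_\emptyset,u_{ij}$ with $\langle u_\emptyset,u_{ij}\rangle=X_{ij}$. This gives (4.1) for $k=2$.

Let $X\in\mathcal F_n$, and let $u_\emptyset,u_{ij}$ be Gram vectors for (1.2). The Gram matrix of $u_\emptyset,u_{12},\dots,u_{1n}$ is $X$, so we can again choose the $v_i$. For $T=\{i,j,l\}$, the triples $(u_\emptyset,u_{ij},u_{il})$ and $(v_i,v_j,v_l)$ have the same Gram matrix. Extend the resulting isometry to $u_{jl}$, adding a dimension if necessary, and call the image $v_T$. This is a unit vector with
$$\langle v_T,v_i\rangle=X_{jl},\qquad\langle v_T,v_j\rangle=X_{il},\qquad\langle v_T,v_l\rangle=X_{ij}.$$
These are the only remaining conditions in (4.1) for $k=3$. ∎

### 4.2 Reduction to Low Degree

As in [11, Section 4], we will replace the matrices $A(x)$ by squares of low degree. The following elementary version of that step is sufficient.

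**Lemma 4.2** *Let $\Phi:\{\pm1\}^n\to\mathcal S^r$ have degree at most $k$, with $-\beta I\preceq\Phi(x)\preceq\beta I$ and $\beta>0$. Let $A(x)\succeq0$ have trace at most one. For every integer $p\ge1$ there is a matrix function $R$ of degree at most $kp$ such that*
$$\mathbb E\|R\|_F^2\le1,\qquad\mathbb E\langle\Phi,RR^T\rangle\le\mathbb E\langle\Phi,A\rangle+\frac{\beta\ln(r+1)}p .$$

**Proof.** Let $G=\beta I_{r+1}-(\Phi\oplus0)$, so that $0\preceq G\preceq2\beta I$. Put $\lambda=\mathbb E\lambda_{\max}(G)$. Testing $G$ against $A\oplus(1-\operatorname{trace}A)$ shows that $\lambda\ge\beta-\mathbb E\langle\Phi,A\rangle$.

Let $s_j=\mathbb E\operatorname{trace}G^j>0$. The power mean inequality, and then $s_{2p}\ge\lambda^{2p}$, give
$$\frac{s_{2p+1}}{s_{2p}}\ge\left(\frac{s_{2p}}{r+1}\right)^{1/(2p)}\ge\lambda(r+1)^{-1/(2p)}\ge\lambda-\frac{\beta\ln(r+1)}p .$$
Take $R$ to be the leading $r\times r$ block of $G^p/\sqrt{s_{2p}}$. Then $\mathbb E\|R\|_F^2\le1$ and $\mathbb E\langle\Phi,RR^T\rangle=\beta-s_{2p+1}/s_{2p}$. ∎

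### 4.3 The Optimality Theorem

A **placement** is an injection $\pi:[h]\to[n]$. For weights $w$ on $h$ nodes, $w^\pi$ gives weight $w_{ij}$ to the edge $\pi(i)\pi(j)$ and weight zero to all other edges. We write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(h)})$.

**Theorem 4.1** *For all $k\ge2$, $h\ge2$ and $0<\epsilon<1$, there is $c=c(k,h,\epsilon)>0$ with the following property. Let $K$ be an $(r,m)$-relaxation on $n\ge h$ nodes with*
$$m+\binom n2\le c\left(\frac n{\ln(r+1)}\right)^{k+1}. \tag{4.2}$$
*Then all but at most an $\epsilon$ fraction of the placements $\pi$ satisfy*
$$\nu_K(w^\pi)\ge\nu_{\mathcal P_k(h)}(w)-\epsilon\|w\|_1\qquad\text{for all }w\in\mathbb R^{\binom h2}. \tag{4.3}$$

**Proof.** Suppose that the set $\mathcal T$ of placements violating (4.3) contains more than an $\epsilon$ fraction of all placements. We derive a lower bound on $N$. Write $\mathbb E_\pi$ for the average over $\mathcal T$.

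*1. Certificates.* For each $\pi\in\mathcal T$, choose $w_\pi$ with $\|w_\pi\|_1=1$, and a solution $(y^\pi,Y^\pi)$ of (4.1) on $h$ nodes whose objective value for $w_\pi$ exceeds $\nu_\pi+\epsilon$, where $\nu_\pi:=\nu_K((w_\pi)^\pi)$. Extend $y^\pi$ and $Y^\pi$ by zeros to all subsets of $[h]$. For $z\in\{\pm1\}^h$, put
$$f_\pi(z)=\nu_\pi-\operatorname{cut}_{w_\pi}(zz^T),\qquad d_\pi(z)=\sum_{|T|\le k}y^\pi_Tz^{(T)}.$$
On matrices with entries in $[-1,1]$, the values of $\operatorname{cut}_{w_\pi}$ lie in an interval of length one. Hence
$$0\le f_\pi\le1,\qquad|d_\pi|\le2^h,\qquad\mathbb E\,d_\pi(x_\pi)f_\pi(x_\pi)<-\epsilon. \tag{4.4}$$
Lemma 2.1 gives $A(x)$ and $B_\pi$ with $\langle A(x),B_\pi\rangle=f_\pi(x_\pi)$ and $\mathbb E_\pi B_\pi=I$. In particular, $\operatorname{trace}A(x)\le1$.

*2. Reducing the degree.* Set
$$\kappa=2^{h+1},\qquad\beta=3\cdot2^h,\qquad\ell=k\lceil2\beta\ln(r+1)/\epsilon\rceil .$$
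Let $\mathcal C$ be the set of functions $W=RR^T$, where $R$ has any number of columns, degree at most $\ell$, and $\mathbb E\|R\|_F^2\le1$. This set is convex and compact. Indeed, it is a linear image of the set of positive semidefinite block matrices $(R_TR_{T'}^T)_{|T|,|T'|\le\ell}$ of trace at most one.

For $g\in[0,1]^{\mathcal T}$, define
$$\Phi_g(x)=\mathbb E_\pi\big(d_\pi(x_\pi)+\kappa g_\pi\big)B_\pi,\qquad J(W,g)=\mathbb E\langle\Phi_g,W\rangle-\kappa\,\mathbb E_\pi g_\pi .$$
The function $\Phi_g$ has degree at most $k$ and satisfies $-\beta I\preceq\Phi_g\preceq\beta I$. By (4.4), $J(A,g)\le-\epsilon$. Lemma 4.2 therefore gives $\min_{W\in\mathcal C}J(W,g)\le-\epsilon/2$ for every $g$.

Since $J$ is affine in each argument, the minimax theorem provides one $W=RR^T\in\mathcal C$ that works for all $g$. Put
$$\mu_\pi=\mathbb E\|B_\pi^{1/2}R\|_F^2,\qquad\theta_\pi=\mathbb E\,d_\pi(x_\pi)\|B_\pi^{1/2}R\|_F^2 .$$
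Maximizing over $g$ shows that
$$\mathbb E_\pi\big[\theta_\pi+\kappa\max(\mu_\pi-1,0)\big]\le-\epsilon/2 .$$
If $\mu_\pi>2$, then the bracket is nonnegative, because $\theta_\pi\ge-2^h\mu_\pi$. Thus the set $\mathcal G=\{\pi\in\mathcal T:\mu_\pi\le2\}$ satisfies
$$\sum_{\pi\in\mathcal G}\theta_\pi\le-\epsilon|\mathcal T|/2. \tag{4.5}$$

*3. Finding an entry that involves more than $k$ nodes.* For $U\subseteq[h]$, let
$$R_{\pi,U}(x)=\sum_{T:\ T\cap\pi([h])=\pi(U)}R_T\,x^{(T\setminus\pi(U))}.$$
These functions do not depend on $x_\pi$, and $R=\sum_Ux^{(\pi(U))}R_{\pi,U}$. The matrix
$$Z^\pi_{U,V}=\mathbb E\operatorname{trace}\big(R_{\pi,U}^TB_\pi R_{\pi,V}\big)$$
is a Gram matrix, and
$$\theta_\pi=\sum_{U,V}y^\pi_{U\triangle V}Z^\pi_{U,V}.$$
We have $\langle Y^\pi,Z^\pi\rangle\ge0$. The numbers $Y^\pi_{U,V}$ and $y^\pi_{U\triangle V}$ agree when $|U\cup V|\le k$, and they differ by at most two otherwise. Therefore
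$$\theta_\pi\ge-2\sum_{|U\cup V|>k}|Z^\pi_{U,V}|.$$
There are at most $4^h$ pairs $(U,V)$. By (4.5), one of them has $|U\cup V|\ge k+1$ and
$$\sum_{\pi\in\mathcal G}|Z^\pi_{U,V}|\ge\frac{\epsilon|\mathcal T|}{4^{h+1}}. \tag{4.6}$$
Fix this pair.

*4. Bounding the rank.* Choose signs $\sigma_\pi\in\{\pm1\}$ with $\sigma_\pi Z^\pi_{U,V}=|Z^\pi_{U,V}|$. Define a matrix indexed by $\mathcal G$ by
$$\Lambda_{\pi,\rho}=\sigma_\pi\,\mathbb E\operatorname{trace}\big(R_{\pi,U}^TB_\rho R_{\pi,V}\big).$$
Column $\rho$ is the image of $B_\rho$ under a fixed linear map, so $\operatorname{rank}\Lambda\le N$. The trace of $\Lambda$ is the left-hand side of (4.6).

Fix $\rho\in\mathcal G$ and put $q_T=\|B_\rho^{1/2}R_T\|_F^2$. Then $\sum_Tq_T=\mu_\rho\le2$, and $q_T=0$ for $|T|>\ell$. Cauchy–Schwarz and Parseval give
$$\Lambda_{\pi,\rho}^2\le\sum_{T\supseteq\pi(U)}\ \sum_{T'\supseteq\pi(V)}q_Tq_{T'}.$$
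A pair $(T,T')$ contributes only if $\pi(U\cup V)\subseteq T\cup T'$ and $|T\cup T'|\le2\ell$. For a given pair, this holds for at most a fraction $(2\ell/n)^{k+1}$ of all placements. There are fewer than $|\mathcal T|/\epsilon$ placements in total. Summing over $\pi$ and then over $\rho$, we get
$$\|\Lambda\|_F^2\le\frac{4|\mathcal T|^2}\epsilon\left(\frac{2\ell}n\right)^{k+1}.$$
Now (1.1) and (4.6) imply
$$N\ge\frac{\epsilon^3}{16^{h+2}}\left(\frac n{2\ell}\right)^{k+1}.$$
The ratio $\ell/\ln(r+1)$ is bounded in terms of $k,h,\epsilon$. For small enough $c$, this contradicts (4.2). ∎

Taking principal submatrices in (4.1) shows that $\nu_{\mathcal P_k(h)}(w)\ge\nu_{\mathcal P_k(n)}(w^\pi)$. Together with Lemma 4.1, this gives the following comparison on the same $n$-node instance.

**Corollary 4.1** *Fix real weights $w$ on $h$ nodes. Let $K_n$ be $(r_n,m_n)$-relaxations with $r_n=n^{O(1)}$. As $n\to\infty$, the following hold for a $1-o(1)$ fraction of the placements $\pi$.*

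1. *If $m_n=o(n^3/\log^3n)$, then $\nu_{K_n}(w^\pi)\ge\nu_{\mathcal E_n}(w^\pi)-o(1)$.*
2. *If $m_n=o(n^4/\log^4n)$, then $\nu_{K_n}(w^\pi)\ge\nu_{\mathcal F_n}(w^\pi)-o(1)$.* ∎

Theorem 4.1 also covers much larger matrices. For example, if $m_n\le n^{4-\delta}$ with $0<\delta\le2$, then the conclusion of part 2 holds whenever $\log r_n=o(n^{\delta/4})$.

Part 1 bears on the quality estimates requested at the end of [2]. Feige and Schechtman [5] showed that, over graphs with nonnegative weights, the infimum of the ratio of the maximum cut to the MCSDP bound is the Goemans–Williamson constant $0.878\ldots$ Placing their graphs among $n$ nodes shows that no sequence of relaxations covered by part 1, including MCPSDP3, has a better worst-case ratio.

## 5 Sharpness of the Second Threshold

The relaxation $\mathcal P_4(n)$ has polynomial order and $O(n^4)$ constraints. To see that the exponent in part 2 of Corollary 4.1 is best possible, we need one graph on which $\mathcal P_4$ is strictly better than SDP3.

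**Lemma 5.1** *There are an integer $h$ and real weights $w$ on $h$ nodes with $\nu_{\mathcal P_4(h)}(w)<\nu_{\mathcal F_h}(w)$.*

**Proof.** Since $\mathcal P_4(h)$ is convex and compact, it suffices to find $X\in\mathcal F_h\setminus\mathcal P_4(h)$.

Let $v_1,\dots,v_h$ be any unit vectors, with Gram matrix $G$, and put $X_{ij}=G_{ij}/2$ for $i\ne j$. We first show that $X\in\mathcal F_h$. Let $e_i$ be the coordinate vectors of $\mathbb R^h$. Using orthonormal vectors $u_\emptyset,u',t_{ij}$ in a space orthogonal to the tensors below, define
$$u_{ij}=\frac{G_{ij}}2(u_\emptyset+u')+\frac{G_{ij}}{\sqrt2}\,t_{ij}+\frac1{\sqrt2}(v_i\wedge v_j)\otimes(e_i-e_j).$$
This expression is symmetric in $i$ and $j$. Since $\langle v_i\wedge v_l,v_j\wedge v_l\rangle=G_{ij}-G_{il}G_{jl}$, we have, for distinct $i,j,l$,
$$\|u_{ij}\|^2=1,\qquad\langle u_{il},u_{jl}\rangle=G_{ij}/2=\langle u_\emptyset,u_{ij}\rangle .$$
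Thus (1.2) holds.

Now let $\mathcal V\subset\mathbb R^5$ consist of the five coordinate vectors and the 32 vectors in $\mathcal V'=\{\pm1/\sqrt5\}^5$. Take $L$ copies of each, so that $h=37L$. Suppose that the resulting $X$ lies in $\mathcal P_4(h)$. We obtain a contradiction for large $L$.

Define a linear functional on functions of degree at most four by $\mathsf E\,x^{(T)}=y_T$. By (4.1), $\|q\|:=(\mathsf E\,q^2)^{1/2}$ is a seminorm on functions of degree at most two. For a linear form $a$ we have $\|x_ia\|=\|a\|$. Hence, for linear forms $a$ and $b$,
$$\|ab\|\le|b|_1\|a\|, \tag{5.1}$$
where $|b|_1$ is the sum of the absolute values of the coefficients of $b$.

For $v\in\mathcal V$, let $\xi_v$ be the average of the $L$ variables belonging to $v$. Then
$$\mathsf E\,\xi_v\xi_{v'}=\frac{\langle v,v'\rangle}2+\frac{\delta_{vv'}}{2L}.$$
By (5.1), $\mathsf E\,\xi_v^4\le\frac12+\frac1{2L}$.

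Let $\gamma_1,\dots,\gamma_5$ be the averages belonging to the coordinate vectors. For $v\in\mathcal V'$, put $\eta_v=\sum_av(a)\gamma_a$. Then $\|\xi_v-\eta_v\|^2=1/L$, so (5.1) gives
$$\|\xi_v^2-\eta_v^2\|\le(1+\sqrt5)/\sqrt L .$$
Consequently $\mathsf E\,\eta_v^4\le\frac12+O(L^{-1/2})$.

On the other hand,
$$\frac1{32}\sum_{v\in\mathcal V'}\eta_v^4=\frac1{25}\Big(3\big(\textstyle\sum_a\gamma_a^2\big)^2-2\sum_a\gamma_a^4\Big).$$
Cauchy–Schwarz gives $\mathsf E(\sum_a\gamma_a^2)^2\ge(\mathsf E\sum_a\gamma_a^2)^2\ge25/4$. Applying $\mathsf E$ to the identity therefore yields
$$\frac12+O(L^{-1/2})\ge\frac34-\frac15-O(L^{-1})=\frac{11}{20}-O(L^{-1}),$$
which is false for large $L$. ∎

For these weights, $\mathcal P_4(n)$ gives a bound of at most $\nu_{\mathcal P_4(h)}(w)$ on every placement. The SDP3 bound remains $\nu_{\mathcal F_h}(w)$ for all $n\ge h$. To see this, extend a solution of (1.2) by making each additional node a copy of an existing one, and use $u_\emptyset$ for a pair of copies of the same node. Thus $O(n^4)$ constraints improve on SDP3 by a fixed amount on every placement.

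## 6 Conclusion

For relaxations of polynomial order with feasible sets independent of the weights, the number of constraints determines, up to logarithmic factors, when MCSDP and SDP3 can be improved on most placements of a fixed graph. About $n^3$ constraints are needed to improve on MCSDP, and about $n^4$ to improve on SDP3. For triangles, the tradeoff with the order of the matrix is determined up to a constant factor in the range of Corollary 3.1.

These results do not apply to cutting plane methods, which choose constraints after seeing the weights. They also do not exclude improvements on graphs that use all $n$ nodes. We do not know the best power of $\log r$ in (4.2); in particular, it is open whether the single logarithm of Theorem 3.1 suffices for every fixed graph when $k=2$.
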